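\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}
\title{On the best attainable rate of convergence\\ for certain largest claims reinsurance treaties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Consider a treaty which pays a fixed linear combination of the $p$ largest of $n$ iid claims. We ask how close its distribution can come to the extreme value limit when both the claim size distribution and the norming constants may be chosen freely. In the Gumbel max-domain of attraction we answer this for every treaty. The error can vanish if $p=1$ or the weights sum to zero. Otherwise its best order is $n^{-2}$ if an explicit rational function of the weights is a polynomial, and $n^{-1}$ if it is not. We also treat independent random claim numbers with asymptotic dispersion index $D$. For the largest claims treaty with $p\ge2$ and extreme value index $\gamma<1$, an error $o(1/t)$ at time $t$ is attainable if and only if $D=1$. The same holds for the ECOMOR treaty when $\gamma<1/2$, $\gamma\ne0$ and $(\gamma,p)\neq(-1,2)$. The lower bounds concern the upper limit of the scaled Kolmogorov distance and hold throughout the max-domain of attraction, with no smoothness or second order condition.

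\medskip
\noindent{\bf Key Words:} Largest claims reinsurance, ECOMOR treaty, rate of convergence, lower bound, upper order statistics, P\'olya peaks, Wiener's Tauberian theorem.

\noindent{\it MSC index}: 60G70 (Primary) 62P05, 60F05 (Secondary)

\section{Introduction}
Let $X_1,X_2,\ldots$ be iid claim sizes with distribution function $F$, and let $N(t)$, independent of them, be the number of claims up to time $t$. Given real weights $k_1,\ldots,k_p$ with $k_p\ne0$, the reinsurer pays
\[
S(t)=\sum_{j=1}^p k_jX_{N(t)-j+1:N(t)},
\]
and nothing if $N(t)<p$. The weights $(1,\ldots,1)$ give the largest claims treaty of Ammeter (1964). The weights $(1,\ldots,1,1-p)$, $p\ge2$, give the ECOMOR treaty of Th\'epaut (1950). We write $c_j:=k_1+\cdots+k_j$ and $c:=c_p$.

Suppose that $F$ lies in the max-domain of attraction with extreme value index $\gamma$, for short $F\in MDA_\gamma$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$, and put
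\[
\xi_j:=-\ln\Gamma_j,\qquad
g(x):=\begin{cases}e^{\gamma x}/\gamma,&\gamma\ne0,\\ x,&\gamma=0,\end{cases}
\qquad W:=\sum_{j=1}^pk_jg(\xi_j).
\]
If $N(t)/t$ tends in probability to a positive constant, then $S(t)$, suitably normalised, converges in distribution to $W$. For the two classical treaties see Example 8.7.7 of Embrechts et al.\ (1997). Hashorva (2007) proves this for arbitrary weights, jointly for two lines of business and also for a random limit of $N(t)/t$. He proposes the limit as a model for pricing. The error of that model, with the best possible norming, is
\[
\Delta(t):=\inf_{a>0,\,b\in\mathbb R}\ \sup_{x\in\mathbb R}\bigl|\Pb\{S(t)\le ax+b\}-\Pb\{W\le x\}\bigr|.
\]
Our question is how far the statement $\Delta(t)\to0$ can be improved under the most favourable assumptions on $F$.

For the sample maximum there is no obstruction. The error vanishes for max-stable $F$, and Rootz\'en (1984) shows that other distributions attain every exponential rate. Hall (1979) and Hall and Wellner (1979) find the rates for normal and exponential maxima, and de Haan and Resnick (1996) obtain exact rates under second order regular variation. For several upper order statistics, Reiss (1989, Chapter 5) gives bounds of order $1/n$ for generalised Pareto and extreme value distributions. Falk and Marohn (1993) relate polynomial rates to closeness to a generalised Pareto tail. A single linear combination can be approximated better than the whole vector, however, and an irregular $F$ might cancel the finite sample error. We know of no earlier polynomial lower bound for a treaty which holds for all $F\in MDA_\gamma$.

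In Section 2 we determine the best rate for every treaty when $\gamma=0$ and the number of claims is deterministic. Section 3 deals with random claim numbers and with $\gamma\ne0$. All proofs are in Section 4.

\section{Best rates in the Gumbel max-domain of attraction}
In this section $N(t)=\lfloor t\rfloor$, so $\Delta(n)$ refers to a sample of size $n$. We call a treaty with $p\ge2$ and $c\neq0$ \emph{exceptional} if the rational function
\begin{equation}\label{eq:R}
R(z):=(p-cz)\sum_{j=1}^{p-1}\ \prod_{i=j}^{p-1}\frac{i-c_iz}{i+1-c_iz}
\end{equation}
is a polynomial.

\begin{prop}\label{p1}
Let $\gamma=0$ and $N(t)=\lfloor t\rfloor$.

{\rm a)} If $c=0$ and $F$ is exponential, or if $p=1$ and $F$ is the Gumbel distribution $\Lambda$, then $\Delta(n)=0$ for all $n\ge p$.

{\rm b)} Let $c\ne0$ and $p\ge2$. Put $\nu=2$ if the treaty is exceptional and $\nu=1$ otherwise. There is $\kappa>0$, depending only on the weights, such that
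\[
\limsup_{n\to\infty}n^\nu\Delta(n)\ge\kappa\qquad\text{for every }F\in MDA_0.
\]
For $F=\Lambda$ we have $\Delta(n)=O(n^{-\nu})$.
\end{prop}

\noindent{\bf Remarks:} (i) Thus a treaty for which some $F\in MDA_0$ gives the error $o(n^{-2})$ admits another $F$ with no error at all.

(ii) The proposition covers discrete and singular $F$, and this is the main difficulty. Rounding the normalised claims to a mesh of size $n^{-1/2}$ changes smooth expectations by terms of order $1/n$. These terms are not seen by a linearisation in the quantile function.

\medskip
\noindent{\bf Example 1.} (Non-negative weights.) If only $k_p$ is non-zero and $p\ge2$, then the treaty is exceptional. If all weights are non-negative and at least two are positive, then $0<c_{p-1}<c$, and by Lemma \ref{l3} below the treaty is not exceptional. In particular, the best rate for the largest claims treaty with $p\ge2$ is $1/n$.

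\medskip
\noindent{\bf Example 2.} (Between ECOMOR and largest claims.) Let $p\ge3$ and $k_1=\cdots=k_{p-1}=1$. Induction on the sum in \eqref{eq:R} gives
\[
R(z)=(p-1)(p-cz)\frac{1-z}{2-z},
\]
so the treaty is exceptional exactly when $c=p/2$. Hence the best error is $0$ for ECOMOR ($c=0$), of order $n^{-1}$ for the largest claims treaty ($c=p$), and of order $n^{-2}$ for their arithmetic mean. For $p=3$ this mean is $X_{n:n}+X_{n-1:n}-\frac12X_{n-2:n}$.

\section{Random claim numbers and the other max-domains}
Assume now that for some $\lambda>0$ and $D\ge0$, as $t\to\infty$,
\begin{equation}\label{eq:N}
\E N(t)=\lambda t+O(1),\qquad \frac{(N(t)-\lambda t)^2}{\lambda t}\ \text{ is uniformly integrable and its mean tends to }D.
\end{equation}
This holds with $D=0$ for $N(t)=\lfloor t\rfloor$ and with $D=1$ for a Poisson process. It also holds for a renewal process whose waiting times have finite variance, and then $D$ is their squared coefficient of variation. We consider three cases, always with $p\ge2$.

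\medskip
\noindent{\bf Case a)}: $\gamma=0$, $c\ne0$, and the treaty is not exceptional.

\noindent{\bf Case b)}: $\gamma<1$, $\gamma\ne0$, $k_1>0$, and all weights are non-negative.

\noindent{\bf Case c)}: $\gamma<1/2$, $\gamma\ne0$, the treaty is ECOMOR, and $(\gamma,p)\ne(-1,2)$.

\begin{prop}\label{p2}
In each of these cases there is $\kappa>0$, depending only on $\gamma$ and the weights, such that under \eqref{eq:N}
\[
\limsup_{t\to\infty}\lambda t\,\Delta(t)\ge\kappa|1-D|\qquad\text{for every }F\in MDA_\gamma.
\]
If $F$ is the extreme value distribution with index $\gamma$, then $\Delta(t)=O(1/t)$. If $D=1$ and $F$ is the generalised Pareto distribution with index $\gamma$, then $\Delta(t)=o(1/t)$.
\end{prop}

\noindent{\bf Remarks:} (i) The pair $(\gamma,p)=(-1,2)$ must be excluded in Case c). If $-X_1$ is exponential, then so is $X_{n:n}-X_{n-1:n}$ for every $n\geq2$. For $\gamma\ne0$ we make no claim outside Cases b) and c).

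(ii) The bivariate Kolmogorov distance dominates the marginal ones. So our lower bounds apply to the joint approximation of two treaties in Hashorva (2007), for iid claim vectors with any dependence between the two components, whenever one margin satisfies our assumptions. For deterministic claim numbers and independent components, the joint error is at most the sum of the marginal errors. The slower of the two best marginal rates is then the best joint rate.

\section{Proofs}
Throughout, either $\gamma<1/2$, or $\gamma<1$ and the weights are as in Case b). The constants $C,M$ may change from line to line. Put
\[
V:=\sum_{j<p}(\Gamma_p-\Gamma_j),\qquad\text{so that}\quad \E V=p(p-1)/2.
\]
For $\operatorname{Re}\zeta\ge0$ let $w_\zeta$ be the following solution of $w''-\gamma w'=e^{(\gamma-\zeta)x}$. If $\zeta\notin\{0,\gamma\}$, then $w_\zeta(x):=e^{(\gamma-\zeta)x}/(\zeta(\zeta-\gamma))$. If $\gamma\ne0$, then $w_0(x):=xe^{\gamma x}/\gamma$ and $w_\gamma(x):=-x/\gamma$. If $\gamma=0$, then $w_0(x):=x^2/2$. On $\D:=C_c^\infty(\mathbb R)$ define the linear functionals
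\begin{align*}
A_0(\varphi)&:=\E\varphi'(W),& A_1(\varphi)&:=\E W\varphi'(W),\\
L_\zeta(\varphi)&:=\E\varphi'(W)\sum_jk_jw_\zeta(\xi_j),& Q_\zeta(\varphi)&:=\E\varphi''(W)\sum_jk_j^2e^{(2\gamma-\zeta)\xi_j},\\
B_0(\varphi)&:=\E\varphi(W)(V-\E V),& B_1(\varphi)&:=\E\varphi(W)\bigl((\Gamma_p-p)^2-p\bigr).
\end{align*}
The first two describe a change of norming, $L_\zeta$ a smooth change of $F$, and $Q_\zeta$ a rounding of the claims. The last two describe the effects of a finite and of a random sample size. Let $\D_0:=\{\varphi\in\D:A_0(\varphi)=A_1(\varphi)=0\}$.

The vector $(\Gamma_j)_{j\le p}$ has density $e^{-x_p}$ on $\{0<x_1<\cdots<x_p\}$. For $r=1,2$ the field $\sum_jx_j^r\partial_j$ is tangent to the boundary of this set. Integrating by parts along these two fields gives
\begin{equation}\label{eq:ibp}
\E\varphi(W)(\Gamma_p-p)=0\quad(\varphi\in\D_0),\qquad B_1+2B_0=-(1-\gamma)L_1.
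\end{equation}

Let $f:=F^{-}\circ\Lambda$, where $F^-$ is the generalised inverse. We may write $X_i=f(-\ln E_i)$ with $E_i$ iid unit exponential. Take $t=n/\lambda$ with $n$ an integer, and put $y:=N(t)/n-1$. Given $N(t)\ge p$, the vector $(nE_{j:N(t)})_{j\le p}$ has independent exponential spacings with rates $1+y-(j-1)/n$. Averaging its density with respect to the law of $(\Gamma_j)_{j\le p}$ over $y$ leads to
\begin{equation}\label{eq:ell}
\ell_n:=\E\Bigl\{\prod_{j=1}^p\Bigl(1+y-\frac{j-1}n\Bigr)e^{-y\Gamma_p+V/n}\,\mathbf 1(|y|\le\tfrac14)\ \Big|\ \Gamma_1,\ldots,\Gamma_p\Bigr\},
\end{equation}
with $y$ independent of the $\Gamma_j$. On the event $|y|\le1/4$, the treaty is thus distributed as $\sum_jk_jf(\ln n+\xi_j)$ under $\ell_n\,d\Pb$.

By \eqref{eq:N} the complementary event has probability $o(1/n)$. The truncated means of $y$, $y^2$ and $|y|^3$ are $m_n=O(1/n)$, $D/n+o(1/n)$ and $o(1/n)$. Taylor's formula gives, uniformly in the $\Gamma_j$,
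\begin{equation}\label{eq:ell2}
\ell_n=1+m_n(p-\Gamma_p)+\frac1n\Bigl[V-\E V+\frac D2\bigl((\Gamma_p-p)^2-p\bigr)\Bigr]+o(1/n)e^{\Gamma_p/2}.
\end{equation}
In particular $|\ell_n-1|\le Ce^{\Gamma_p/2}/n$ for large $n$.

The next lemma reduces the lower bounds to linear algebra. Its proof uses P\'olya peaks to obtain a convolution equation, as in Drasin and Shea (1976), and the defect measure of a weakly convergent sequence (see Evans (1990)). We need Wiener's theorem in the following form (Rudin (1991), Theorem 9.3). If $U\in L^\infty$, $K\in L^1$ and $K*U=0$, then the Fourier transform of $U$ is supported in the zero set of the Fourier transform of $K$.

\begin{lem}\label{l1}
Let $F\in MDA_\gamma$. Either let $\nu=1$, $\tau=0$ and assume \eqref{eq:N}, or let $\nu=2$, $\tau\in\mathbb R$ and $N(t)=\lfloor t\rfloor$. Suppose that, for some functional $B$,
\begin{equation}\label{eq:B}
\E\ell_n\varphi(W-\tau/n)-\E\varphi(W)=\begin{cases}O(n^{-\nu}),&\varphi\in\D,\\ n^{-\nu}(B(\varphi)+o(1)),&\varphi\in\D_0.\end{cases}
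\end{equation}
Suppose further that

{\rm (I)} $A_0,A_1,L_\zeta$ are linearly independent for every complex $\zeta$ with $\operatorname{Re}\zeta\ge0$;

{\rm (II)} $A_0,A_1,L_\zeta,Q_\zeta$ are linearly independent for every real $\zeta\ge0$.

\noindent If $\varphi_0,\chi_0\in\D_0$ satisfy $L_\nu(\varphi_0)=Q_\nu(\varphi_0)=0$ and $L_\nu(\chi_0)=1$, then
\[
\limsup_{n\to\infty}n^\nu\Delta(n/\lambda)\ge|B(\varphi_0)|/C_0,
\]
where $C_0$ depends only on $\gamma,\nu,\varphi_0,\chi_0$ and the weights.
\end{lem}

\noindent{\bf Proof:} Denote the upper limit by $d$. We may assume $d<\infty$. Replacing $f$ by $\max(f,f(0))$ matters only on $\{\Gamma_p\ge n\}$, which has exponentially small measure. So we may assume that $f$ is bounded below. Fix $\delta>0$ with $\gamma^++2\delta<1$, and with $\gamma^++2\delta<1/2$ if $\gamma<1/2$.

\smallskip
\emph{Step 1: local approximation and peaks.} The space $\cE:=\operatorname{span}\{1,g\}$ is translation invariant. Let $a(u)g+b(u)$ be the orthogonal projection of $f(u+\cdot)$ on $\cE$ in $L^2[-1,1]$. Since $F\in MDA_\gamma$, suitable increasing affine images of $f(u+\cdot)$ converge locally uniformly to $g$ (de Haan and Ferreira (2006), Section 1.1). Hence $a(u)>0$ for $u\ge u_0>0$, and locally uniformly as $u\to\infty$
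\[
h_u(x):=\frac{f(u+x)-b(u)}{a(u)}-g(x)\to0,\qquad \frac{a(u+x)}{a(u)}\to e^{\gamma x}.
\]
Potter's bound gives $a(u+x)/a(u)\le Ce^{\gamma x+\delta|x|}$ for $u,u+x\ge u_0$. The function
\[
\eta(u):=\|h_u\|^2_{L^2[-1,1]}+e^{-\nu u}
\]
is continuous and tends to zero. Put $\sigma:=-\limsup_{u\to\infty} u^{-1}\ln\eta(u)\in[0,\nu]$ and $\psi(u):=\ln\eta(u)+\sigma u$.

For $l\ge1$ the function $\psi(u)+u/l$ is unbounded above, so at some $u'\ge l$ it equals its maximum over $[u_0,u']$. The function $\psi(u)-u/l$ tends to $-\infty$, so it attains its maximum over $[u',\infty)$ at some $u_l$. These two properties give
\begin{equation}\label{eq:peak}
\eta(u_l+x)\le\varepsilon_l^2e^{-\sigma x+|x|/l}\quad(u_l+x\ge u_0),\qquad \varepsilon_l^2:=\eta(u_l)\to0.
\end{equation}
Define $\varepsilon(u)^2:=\sup_{x\ge u_0-u}\eta(u+x)e^{\sigma x-\delta|x|}$. Then $\varepsilon(u_l)=\varepsilon_l$ for large $l$, and
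\begin{equation}\label{eq:eps}
\varepsilon(u+x)^2\le\varepsilon(u)^2e^{-\sigma x+\delta|x|},\qquad \varepsilon(u)\ge e^{-\nu u/2}\ge e^{-u}.
\end{equation}
We claim that for $u\ge u_0$
\begin{equation}\label{eq:chain}
\|h_u\|_{L^2[x-1,x+1]}\le C\varepsilon(u)\times\begin{cases}e^{(\gamma^++2\delta)x},&x\ge0,\\ e^{M|x|},&x<0.\end{cases}
\end{equation}
Indeed, the approximations of $f$ from $\cE$ on $[s-1,s+1]$ and on $[s,s+2]$ differ in $L^2[s,s+1]$ by at most $Ca(s)\varepsilon(s)$. An element of $\cE$ with norm at most one in $L^2[0,1]$ is bounded at $x$ by $C(1+|x|)(1+e^{\gamma x})$. Summing over unit steps from $u$ to $u+x$, and using Potter's bound and \eqref{eq:eps}, gives \eqref{eq:chain} when $u+x\ge u_0+1$. Otherwise $u\le|x|+u_0+1$. Then the claim holds because $f$ is bounded on left half-lines and $|b(u)|$, $1/a(u)$, $1/\varepsilon(u)$ grow at most exponentially.

\smallskip
\emph{Step 2: kernels.} For $\varphi\in\D$ define $K_\varphi$ and $M_\varphi$ by
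\[
\int K_\varphi h=\E\varphi'(W)\sum_jk_jh(\xi_j),\qquad \int M_\varphi h=\E\varphi''(W)\sum_jk_j^2h(\xi_j).
\]
Write them as integrals over the differences $\xi_i-\xi_j$. Under a common shift of all $\xi_i$, the joint density has logarithmic derivative $\Gamma_p-p$, and $W$ has derivative $\gamma W$ (or $c$, if $\gamma=0$). Hence both kernels are continuously differentiable, and
\[
|K_\varphi(x)|+|K_\varphi'(x)|+|M_\varphi(x)|\le C\exp(-x-e^{-x}/2).
\]
If $\gamma\ge1/2$, then $W\ge k_1g(\xi_1)$, so the kernels vanish for large $x$.

Now let $\varphi\in\D_0$. Then $K_\varphi$ annihilates $\cE$. Put
\[
J_\varphi(x):=\int_{-\infty}^xK_\varphi(s)\bigl(g(0)-g(s-x)\bigr)ds=-\int_x^\infty K_\varphi(s)\bigl(g(0)-g(s-x)\bigr)ds .
\]
We have $J_\varphi''+\gamma J_\varphi'=K_\varphi$. Both $J_\varphi$ and $J'_\varphi$ are $O(e^{-x})$ at $+\infty$ and decay faster than any exponential at $-\infty$. Consequently $L_\zeta(\varphi)=\int J_\varphi(x)e^{(\gamma-\zeta)x}dx$. Define
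\[
G_\varphi(u):=\int K_\varphi(x)f(u+x)\,dx.
\]
For $u\ge u_0$ we have $G_\varphi(u)=a(u)\int K_\varphi h_u$ and $G_\varphi'(u)=-a(u)\int K_\varphi'h_u$. Since $J_\chi*K_\varphi=J_\varphi*K_\chi$, there is the exact identity
\begin{equation}\label{eq:comm}
\int J_\chi(x)G_\varphi(u+x)\,dx=\int J_\varphi(x)G_\chi(u+x)\,dx,\qquad\varphi,\chi\in\D_0.
\end{equation}

\smallskip
\emph{Step 3: first order expansion.} Let $u=\ln n$ and $H:=\sum_jk_jh_u(\xi_j)$. With nearly optimal norming, the normalised treaty takes the form
\[
W-\tau/n+Z,\qquad Z:=(1+\alpha_n)H+\alpha_nW+\beta_n.
\]
Here $r_n:=|\alpha_n|+|\beta_n|\to0$ by convergence of types. For $\varphi\in\D$,
\begin{equation}\label{eq:test}
|\E\ell_n\varphi(W-\tau/n+Z)-\E\varphi(W)|\le(d+o(1))n^{-\nu}\|\varphi'\|_1.
\end{equation}
We expand $\varphi$ around $W-\tau/n$. If $\gamma\ge1/2$, then $a(u)\to\infty$ and $b(u)=o(a(u))$, so the increasing function $g+h_u$ has infimum $o(1)$. As the weights are as in Case b), for a suitable $x_0$ and large $n$ every term of the expansion vanishes off $\Omega:=\{\xi_1\le x_0\}$. If $\gamma<1/2$, let $\Omega$ be the whole space.

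Under $e^{\Gamma_p/2}d\Pb$ the density of $\xi_j$ is a multiple of $\exp(-jx-e^{-x}/2)$. So \eqref{eq:chain} yields
\begin{equation}\label{eq:mom}
\E\{e^{\Gamma_p/2}H^2;\Omega\}\le C\varepsilon(u)^2,\qquad \E\{e^{\Gamma_p/2}W^2;\Omega\}<\infty.
\end{equation}
The part of the first expectation coming from $\max_j|\xi_j|>T$ is $o(\varepsilon(u)^2)$ as $T\to\infty$, uniformly in $u$. This is because the corresponding part of the density of each $\xi_j$ tends to zero locally uniformly.

We also have $|\ell_n\varphi'(W-\tau/n)-\varphi'(W)|\le Ce^{\Gamma_p/2}/n$. Thus \eqref{eq:B}, \eqref{eq:eps}, \eqref{eq:test} and \eqref{eq:mom} give
\begin{equation}\label{eq:first}
\int K_\varphi h_u+\alpha_nA_1(\varphi)+\beta_nA_0(\varphi)=O(\varepsilon(u)^2+r_n^2).
\end{equation}
The integral is $O(\varepsilon(u))$ and $A_0,A_1$ are independent, so $r_n=O(\varepsilon(u))$. Therefore
\begin{equation}\label{eq:G}
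|G_\varphi(u)|\le Ca(u)\varepsilon(u)^2,\qquad\varphi\in\D_0.
\end{equation}
This extends from $u=\ln n$ to all $u\ge u_0$, since $|G_\varphi'|\le Ca\varepsilon$ and consecutive values of $\ln n$ differ by $O(e^{-u})=O(\varepsilon(u))$.

\smallskip
\emph{Step 4: the weak limit vanishes.} Along a subsequence, $h_{u_l}/\varepsilon_l$ converges weakly in $L^2_{\rm loc}$ to some $h$. By \eqref{eq:chain} and \eqref{eq:G}, $\int K_\varphi(x)h(s+x)dx=0$ for all $s$ and all $\varphi\in\D_0$. By \eqref{eq:peak}, the distance of $h$ from $\cE$ in $L^2[x-1,x+1]$ is at most $e^{(\gamma-\sigma/2)x}$.

Let $\tilde h$ be the convolution of $h$ with a smooth function supported in $[-1,1]$. Then $U(x):=e^{(\sigma/2-\gamma)x}(\tilde h''-\gamma\tilde h')(x)$ is bounded, and integration by parts gives
\[
\int J_\varphi(x)e^{(\gamma-\sigma/2)x}U(s+x)\,dx=0,\qquad s\in\mathbb R,\ \varphi\in\D_0.
\]
The Fourier transforms of these kernels are the functions $L_\zeta(\varphi)$ on the line $\operatorname{Re}\zeta=\sigma/2$. By (I) they have no common zero, so $U=0$ by Wiener's theorem. Hence $h\in\cE$. But $h$ is orthogonal to $\cE$ on $[-1,1]$, so $h=0$.

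\smallskip
\emph{Step 5: second order expansion.} Along a further subsequence,
\[
\varepsilon_l^{-2}e^{-2\gamma x}h_{u_l}(x)^2dx\to\mu(dx)\ \text{ vaguely},\qquad \varepsilon_l^{-2}e^{-\nu u_l}\to\theta.
\]
By the definition of $\eta$, the measure $\mu$ and the number $\theta$ are not both zero. If $\theta>0$, then \eqref{eq:peak} gives $\theta e^{-\nu x}\le e^{-\sigma x}$ for all $x$, so $\sigma=\nu$.

Let $u=u_l+s_l$ with $s_l\to s$. Then $h_u$ is obtained from $h_{u_l}(s_l+\cdot)$ by subtracting its projection on $\cE$ and multiplying by $a(u_l)/a(u)$. By Step 4 this projection is $o(\varepsilon_l)$. Hence
\begin{equation}\label{eq:weak}
h_u/\varepsilon_l\to0\ \text{ weakly},\qquad \varepsilon_l^{-2}h_u(x)^2dx\to e^{2\gamma x}\mu(s+dx)\ \text{ vaguely}.
\end{equation}
In particular $\mu[s,s+1]\le Ce^{-\sigma s}$, by \eqref{eq:peak}.

Take $n=\lfloor e^{u_l+s}\rfloor$ and $u=\ln n$. Now \eqref{eq:first} and \eqref{eq:weak} give $r_n=o(\varepsilon_l)$. We claim that the linear Taylor term in \eqref{eq:test} satisfies
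\[
\E\ell_n\varphi'(W-\tau/n)Z=\int K_\varphi h_u+o(\varepsilon_l^2),\qquad\varphi\in\D_0.
\]
It suffices to show that $\E(\ell_n\varphi'(W-\tau/n)-\varphi'(W))H=o(\varepsilon_l^2)$. For $\nu=1$ this term is $O(\varepsilon_l/n)=O(\varepsilon_l^3)$. For $\nu=2$ we have $m_n=0$ in \eqref{eq:ell2}, so $n(\ell_n\varphi'(W-\tau/n)-\varphi'(W))$ converges locally uniformly. By \eqref{eq:weak} and the tail estimate after \eqref{eq:mom}, the term is then $o(\varepsilon_l/n)=o(\varepsilon_l^2)$.

Since $Z\to0$ and $\ell_n\to1$ locally uniformly, the same tail estimate shows that the Taylor remainder is $\frac12\E\varphi''(W)H^2+o(\varepsilon_l^2)$. On a compact set, each mixed term of $\E\varphi''(W)H^2$ is a quadratic form in $h_u$ with a bounded kernel. Such a kernel defines a compact operator, so these terms are $o(\varepsilon_l^2)$ by \eqref{eq:weak}. The diagonal terms add up to
\[
\int M_\varphi h_u^2=\varepsilon_l^2\bigl(q_\varphi(s)+o(1)\bigr),\qquad q_\varphi(s):=\int M_\varphi(x)e^{2\gamma x}\mu(s+dx).
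\]
Finally, $G'_\varphi=o(a(u_l)\varepsilon_l)$ between $\ln n$ and $u_l+s$, again by \eqref{eq:weak}. Put $g_{\varphi,l}(s):=e^{-\gamma s}G_\varphi(u_l+s)/(a(u_l)\varepsilon_l^2)$. From \eqref{eq:B} and \eqref{eq:test} we obtain, for all $s$ and all $\varphi\in\D_0$,
\begin{equation}\label{eq:second}
\limsup_{l\to\infty}\bigl|g_{\varphi,l}(s)+\tfrac12q_\varphi(s)+\theta e^{-\nu s}B(\varphi)\bigr|\le\theta d\,\|\varphi'\|_1e^{-\nu s}.
\end{equation}

\smallskip
\emph{Step 6: elimination of the linear term.} By \eqref{eq:eps} and \eqref{eq:G}, $|g_{\varphi,l}(s)|$ is at most $Ce^{2\delta s}$ for $s\ge0$ and $Ce^{M|s|}$ for $s<0$. For $u_l+s<u_0$ we use here that $G_\varphi$ is bounded on $(-\infty,u_0]$. So we can insert \eqref{eq:second} in \eqref{eq:comm} by Fatou's lemma. The functions $g_{\varphi,l}$ and $g_{\chi,l}$ cancel, and
\begin{equation}\label{eq:final}
\Bigl|\frac12\int P(x)\mu(s+dx)+\theta e^{-\nu s}\bigl[L_\nu(\chi)B(\varphi)-L_\nu(\varphi)B(\chi)\bigr]\Bigr|\le\theta d\,C_0e^{-\nu s},
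\end{equation}
where
\begin{align*}
P&:=(J_\chi e^{\gamma\,\cdot})*(M_\varphi e^{2\gamma\,\cdot})-(J_\varphi e^{\gamma\,\cdot})*(M_\chi e^{2\gamma\,\cdot}),\\
C_0&:=\int\bigl(\|\varphi'\|_1|J_\chi(x)|+\|\chi'\|_1|J_\varphi(x)|\bigr)e^{(\gamma-\nu)x}dx.
\end{align*}
The function $\tilde P(x):=P(x)e^{-\sigma x}$ decays exponentially at both ends, and
\[
\int\tilde P=L_\sigma(\chi)Q_\sigma(\varphi)-L_\sigma(\varphi)Q_\sigma(\chi).
\]
The measure $\tilde\mu(dx):=e^{\sigma x}\mu(dx)$ has uniformly bounded mass on unit intervals.

Suppose that $\theta=0$. By (II) we can choose $\varphi,\chi\in\D_0$ with $\int\tilde P\ne0$. Let $U\ge0$ be a mollification of $\tilde\mu$. By \eqref{eq:final} and Wiener's theorem, its Fourier transform vanishes near the origin. Hence $U$ is orthogonal to a Schwartz function which is positive almost everywhere and whose Fourier transform has small support. Thus $U=0$ and $\mu=0$, a contradiction.

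So $\theta>0$ and $\sigma=\nu$. Take $\varphi=\varphi_0$ and $\chi=\chi_0$. Then $\int\tilde P=0$, so $\tilde P$ has an exponentially decaying primitive. Therefore $\int_0^T\!\int\tilde P(x)\tilde\mu(s+dx)\,ds$ is bounded in $T$. Multiply \eqref{eq:final} by $e^{\nu s}$, average over $s\in[0,T]$ and let $T\to\infty$. This gives $|B(\varphi_0)|\le dC_0$. \QED

\begin{lem}\label{l2}
Conditions {\rm (I)} and {\rm (II)} hold whenever $\gamma=0$ and $c\ne0$, and in Cases {\rm b)} and {\rm c)}. In Cases {\rm a), b)} and {\rm c)}, $B_0$ is not in the span of $A_0,A_1,L_1,Q_1$.
\end{lem}

\noindent{\bf Proof:} By truncation and dominated convergence, a linear relation on $\D$ extends to the exponentials and powers used below. For such a $\varphi$ we write $\hat A_0:=A_0(\varphi)/\E\varphi(W)$, and likewise for the other functionals. We write $\hat\E$ for expectation under the probability measure proportional to $\varphi(W)d\Pb$. Recall that $\Gamma_p$ is independent of the ratios $\rho_j:=\Gamma_j/\Gamma_p$.

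\smallskip
\emph{The case $\gamma=0$, $c\ne0$.} Take $\varphi(x)=e^{zx}$ with $z$ near zero. We have $W=-c\ln\Gamma_p-\sum_{j<p}c_j\ln(\Gamma_j/\Gamma_{j+1})$. Under $\hat\E$ the variables $\Gamma_p$ and $\Gamma_j/\Gamma_{j+1}$, $j<p$, are independent, with laws Gamma$(p-cz)$ and Beta$(j-c_jz,1)$. Thus
\begin{equation}\label{eq:mgf}
\E e^{zW}=\frac{\Gamma(p-cz)}{\prod_{j<p}(j-c_jz)},\qquad
\hat\E\Gamma_j^\zeta=\frac{\Gamma(p-cz+\zeta)}{\Gamma(p-cz)}\pi_j,\qquad \pi_j:=\prod_{i=j}^{p-1}\frac{i-c_iz}{i+\zeta-c_iz}.
\end{equation}
A linear relation continues meromorphically in $z$, so we may let $y:=-cz\to+\infty$. Each $\pi_j$ converges, and its limit is positive if $\zeta\ge0$ is real. Moreover
\[
\sum_jk_j\pi_j=c+\sum_{j<p}c_j(\pi_j-\pi_{j+1})\to c,
\]
because $\pi_j-\pi_{j+1}\to0$ when $c_j\ne0$. Hence $\hat A_0,\hat A_1,\hat L_\zeta$ and, for real $\zeta$, $\hat Q_\zeta$ are asymptotic to non-zero multiples of
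\[
y,\qquad y\ln y,\qquad y^{1+\zeta}\ \ (y\ln^2y\text{ if }\zeta=0),\qquad y^{2+\zeta}.
\]
This proves (I) and (II). Since no rational function grows like $y\ln y$, it also proves the following for $\nu=1,2$:
\begin{equation}\label{eq:crit}
\text{if $\hat B$ is rational, $O(|z|^\nu)$ at infinity and not affine, then }B\notin\operatorname{span}\{A_0,A_1,L_\nu,Q_\nu\}.
\end{equation}
By \eqref{eq:mgf}, $\hat\E V=(p-1)(p-cz)-R(z)$. So in Case a) we can apply \eqref{eq:crit} to $B_0$ with $\nu=1$.

\smallskip
\emph{Case {\rm b)}.} Take $\varphi(x)=|x|^{-y/\gamma}$ and let $y\to+\infty$. Under $\hat\E$, $\Gamma_p$ is Gamma$(p+y)$. The independent vector $(\rho_j)_{j<p}$ has density proportional to $T^{-y/\gamma}$, where $T:=\sum_jk_j\rho_j^{-\gamma}$. As $k_1>0$, this density concentrates at $(1,\ldots,1)$. Therefore $\hat A_0,\hat A_1,\hat L_\zeta,\hat Q_\zeta$ are asymptotic to non-zero multiples of
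\begin{equation}\label{eq:orders}
y^{1+\gamma},\qquad y,\qquad y^{1+\zeta}\ \ (y^{1+\zeta}\ln y\text{ if }\zeta\in\{0,\gamma\}),\qquad y^{2+\zeta}.
\end{equation}
Since $\gamma<1$, conditions (I) and (II) follow.

Put $d_j:=\rho_{j+1}-\rho_j$. Then $V=\Gamma_p\sum_{j<p} jd_j$ and $(T/c)^{-1/\gamma}=1-\sum_{j<p} c_jd_j/c+O(\sum_{j<p} d_j^2)$. Laplace's method gives $y\hat\E d_j\to c/c_j$, so
\[
\hat B_0\to\sum_{j<p}j\Bigl(\frac c{c_j}-1\Bigr)\in(0,\infty).
\]
By \eqref{eq:orders}, $B_0$ can lie in the span only if $\gamma=-1$ and $B_0$ is a non-zero multiple of $A_0$. In that case $W=-\sum_j k_j\Gamma_j$, and we test with $\varphi(x)=e^{zx}$, $z\to+\infty$. Then $\hat B_0$ stays bounded while $\hat A_0=z$, a contradiction.

\smallskip
\emph{Case {\rm c)}.} Put $m:=p-1$. With $U_i$ iid uniform on $(0,1)$ and independent of $\Gamma_p$, we can write
\[
W=\Gamma_p^{-\gamma}T,\qquad T:=\sum_{i=1}^mx_i,\qquad x_i:=\frac{U_i^{-\gamma}-1}\gamma,\qquad V=\Gamma_p\sum_{i=1}^m(1-U_i).
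\]

First let $\gamma<0$, and take $\varphi(x)=|x|^{-y/\gamma}$ with $y\to+\infty$. Again $\Gamma_p$ is Gamma$(p+y)$, but now the $U_i$ concentrate at zero. The orders \eqref{eq:orders} still hold, which gives (I) and (II). Laplace's method gives $\hat\E U_1\sim Cy^{1/\gamma}$ with $C>0$, and
\[
\hat B_0=my+\bigl[pm/2-m(p+y)\hat\E U_1\bigr].
\]
Here $\hat A_1=-y/\gamma$ exactly. If $B_0$ lies in the span, the bracket must therefore be a multiple of $\hat A_0$. For $-1<\gamma<0$ the bracket tends to $pm/2$ while $|\hat A_0|\to\infty$. For $\gamma<-1$ it tends to $-\infty$ while $\hat A_0\to0$. Both are impossible.

For $\gamma=-1$, $W=V$ is a sum of independent exponential variables with means $1,\ldots,m$. With $\varphi(x)=e^{zx}$ we get
\[
\hat B_0=z\sum_{i\le m}\frac{i^2}{1-iz},\qquad \hat A_1=z\sum_{i\le m}\frac{i}{1-iz},\qquad \hat A_0=z.
\]
The residues at $z=1$ and $z=1/2$ exclude a relation when $m\ge2$.

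Now let $0<\gamma<1/2$. Take $\varphi(x)=e^{-yx}$ with $y\to+\infty$. Each $x_i$ has a density bounded by one and equal to one at zero. So under $\hat\E$ the variable $W$ is of order $1/y$, and the law of $\Gamma_p$ tends to Gamma$(p+\gamma m)$. By dominated convergence $\hat A_1,\hat L_\zeta,\hat B_0$ stay bounded. On the other hand $\hat A_0=-y$, and $\hat Q_\zeta\ge y^2/C$ for real $\zeta$. Hence $A_0$ and $Q_\zeta$ cannot occur in any of the relations to be excluded.

Next take $\varphi(x)=x^z$ with $-m<z<1/\gamma$, $z\neq0$. Put $\omega:=w_\zeta'/g'$. This equals $-e^{-\zeta x}/\zeta$ for $\zeta\neq0$ and $x+1/\gamma$ for $\zeta=0$. We have
\[
\frac{\hat L_\zeta}{\hat A_1}=\hat\E\Bigl\{\frac1W\sum_{j<p}\int_{\xi_p}^{\xi_j}\omega(x)g'(x)\,dx\Bigr\}.
\]
As $z\downarrow-m$, $T$ concentrates at zero and this ratio tends to $\E\omega(-\ln Y)$, with $Y$ distributed as Gamma$(p+\gamma m)$. At $z=1$ the ratio equals $\E\omega(-\ln(Y_1Y_2))$, with $Y_1,Y_2$ independent Gamma$(p-\gamma)$ and Beta$(1-\gamma,1)$. Now $Y_1Y_2$ is distributed as $YY_3$, where $Y_3$ is independent of $Y$ and has a density on $(0,1)$. Since $\E Y^\zeta\ne0$, $|\E Y_3^\zeta|<1$ for $\zeta\ne0$, and $\E\ln Y_3<0$, the two values differ. This proves (I) and (II).

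Finally suppose that $B_0\in\operatorname{span}\{A_1,L_1\}$. By \eqref{eq:ibp} the same holds for $B_1$. We have $\hat A_1=z$, $\hat B_1=\gamma z(\gamma z-1)$ and $\hat L_1=-z\,r(z)$, where
\[
r(z):=(p-\gamma z)\frac{\E T^{z-1}T_1}{\E T^z},\qquad T_1:=\sum_{i\le m}\frac{1-U_i^{1-\gamma}}{1-\gamma}=\sum_{i\le m}\Bigl(x_i-\frac{x_i^2}2+O(x_i^3)\Bigr).
\]
So $r$ is affine. As $x\downarrow0$, the density of $T$ is $x^{m-1}(1-(1+\gamma)x+O(x^2))/(m-1)!$, and $\E\{T_1|T=x\}=x(1-x/p+O(x^2))$. Continuing both expectations in $r$ meromorphically and comparing residues, we find
\[
r(-m)=p+\gamma m,\qquad r(-m-1)=p(1+\gamma)+1.
\]
The affine function with these values vanishes at $z=1/(1+\gamma)$. But $r$ is positive there, a contradiction. \QED

\begin{lem}\label{l3}
Let $\gamma=0$ and let the treaty be exceptional. If $c_j>0$ for some $j<p$, then
\[
\max\{(j+1)/c_j:\ j<p,\ c_j>0\}=p/c.
\]
In any case, the variance $v(z)$ of $V$ under the law proportional to $e^{zW}d\Pb$ is a rational function which is $O(z^2)$ at infinity and is not affine.
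\end{lem}

\noindent{\bf Proof:} Write $V=\Gamma_p(p-1-T)$ with $T:=\sum_{j<p}\rho_j$. For $r=1,2$, the moment $\hat\E T^r$ is a polynomial with positive coefficients in the Beta moments
\[
\frac{i-c_iz}{i+s-c_iz},\qquad i<p,\quad 1\le s\le r.
\]
Further,
\begin{equation}\label{eq:V2}
R(z)=(p-cz)\hat\E T,\qquad \hat\E V^2=(p-cz)(p+1-cz)\hat\E(p-1-T)^2.
\end{equation}
So $v$ is rational and $O(z^2)$. If $c_1=\cdots=c_{p-1}=0$, then the law of $T$ does not depend on $z$, and $v$ is quadratic with leading coefficient $c^2\Var\,T>0$.

Otherwise we may assume that $c_j>0$ for some $j<p$, changing the signs of all weights if necessary. Put
\[
z_r:=\max\{(j+r)/c_j:\ j<p,\ c_j>0\},\qquad r=1,2.
\]
As $z\downarrow z_r$, all the above fractions with $s\le r$ are positive and bounded away from zero, and one which occurs in $\hat\E T^r$ tends to infinity. Hence the rational function $\hat\E T^r$ has a pole at $z_r$. Since $R$ is a polynomial, $z_1=p/c$.

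At $z_2>z_1$ the function $\hat\E T$ is finite, so $\hat\E(p-1-T)^2$ has a pole there. If $v$ were affine, then $\hat\E V^2$ would be a polynomial, and \eqref{eq:V2} would give $z_2=(p+1)/c$. But if $j$ attains the maximum in $z_1$, then
\[
z_2\ge\frac{j+2}{j+1}z_1\ge\frac{p+1}pz_1=\frac{p+1}c.
\]
Equality forces $j=p-1$. Then $c_{p-1}=p/z_1=c$, which contradicts $k_p\ne0$. \QED

\noindent{\bf Proof of Proposition \ref{p2}:} By \eqref{eq:ibp} and \eqref{eq:ell2}, condition \eqref{eq:B} holds with $\nu=1$, $\tau=0$ and
\[
B=B_0+\frac D2B_1=(1-D)B_0-\frac D2(1-\gamma)L_1.
\]
By Lemma \ref{l2} there are $\varphi_0,\chi_0\in\D_0$ with $L_1(\varphi_0)=Q_1(\varphi_0)=0$ and $B_0(\varphi_0)=L_1(\chi_0)=1$. They depend only on $\gamma$ and the weights. As $B(\varphi_0)=1-D$, Lemma \ref{l1} gives the lower bound with $\kappa=1/C_0$.

For extreme value claims we may take $f=g$, and then $\sum_jk_jf(\ln n+\xi_j)$ is an increasing affine image of $W$. The expansion \eqref{eq:ell2} is also valid for real $n=\lambda t$, and it yields $\Delta(t)=O(1/t)$.

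Generalised Pareto claims can be written as $g(-\ln U_i)$ with $U_i$ uniform. Put $n:=\E N(t)$ and use $(nU_{j:N(t)})_{j\le p}$ in place of the exponential order statistics. This replaces $e^{-y\Gamma_p+V/n}$ in \eqref{eq:ell} by $e^{\Gamma_p}(1-\Gamma_p/n)_+^{N(t)-p}$. Now $m_n=o(1/n)$, and on $\{\Gamma_p\le n^{1/4}\}$ Taylor's formula gives
\[
\ell_n=1+\frac{D-1}{2n}\bigl((\Gamma_p-p)^2-p\bigr)+o(1/n)e^{\Gamma_p/2}.
\]
For $D=1$ we obtain $\Delta(t)\le\E(1-\ell_n)_+=o(1/t)$. \QED

\noindent{\bf Proof of Proposition \ref{p1}:} For $p=1$, part a) is the max-stability of $\Lambda$. For $c=0$ the treaty is a function of the upper $p-1$ spacings. For unit exponential claims these are independent and exponential with means $1/j$, as are the variables $\xi_j-\xi_{j+1}$. Part b) with $\nu=1$ is Case a) of Proposition \ref{p2} with $D=0$.

Let the treaty be exceptional. Since $R(z)=O(|z|)$, we have $\hat\E V=\E V+\tau z$ for some $\tau$. By uniqueness of Laplace transforms, $B_0=\tau A_0$. Here $\ell_n=e^{V/n}/\E e^{V/n}$, so expansion in $1/n$ gives
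\[
\E\ell_n\varphi(W-\tau/n)=\E\varphi(W)+n^{-2}B(\varphi)+O(n^{-3})
\]
for a functional $B$. This holds both for $\varphi\in\D$ and for $\varphi(x)=e^{zx}$ with small $z$. In the latter case, taking logarithms shows that $\hat B=(v(z)-v(0))/2$. By Lemma \ref{l3} and \eqref{eq:crit}, $B$ is not in the span of $A_0,A_1,L_2,Q_2$. We can therefore apply Lemma \ref{l1} with $\nu=2$ and $B(\varphi_0)=1$, which proves the lower bound.

For the upper bound let $F=\Lambda$. By \eqref{eq:mgf} the characteristic function of $W$ decays exponentially, so $W$ has a density $q$ with bounded derivative. The identity $B_0=\tau A_0$ says that $\E\{V-\E V;W\le x\}=-\tau q(x)$. Consequently, uniformly in $x$,
\[
\Pb\{S(n)-c\ln n\le x\}=\Pb\{W\le x\}-\frac{\tau q(x)}n+O(n^{-2})=\Pb\{W\le x-\tau/n\}+O(n^{-2}),
\]
and the proof is complete. \QED

\begin{thebibliography}{99}\small
\bibitem{} Ammeter, H. (1964). The rating of ``largest claim'' reinsurance covers. \emph{Quart. Letter Algemeene Reinsurance Companies}, Jubilee Number 2.
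\bibitem{} de Haan, L., Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.
\bibitem{} de Haan, L., Resnick, S. (1996). Second-order regular variation and rates of convergence in extreme-value theory. \emph{Ann. Probab.} 24, 97--124.
\bibitem{} Drasin, D., Shea, D.F. (1976). Convolution inequalities, regular variation and exceptional sets. \emph{J. Analyse Math.} 29, 232--293.
\bibitem{} Embrechts, P., Kl\"uppelberg, C., Mikosch, T. (1997). \emph{Modelling Extremal Events}. Springer.
\bibitem{} Evans, L.C. (1990). \emph{Weak Convergence Methods for Nonlinear Partial Differential Equations}. Amer. Math. Soc.
\bibitem{} Falk, M., Marohn, F. (1993). Von Mises conditions revisited. \emph{Ann. Probab.} 21, 1310--1328.
\bibitem{} Hall, P. (1979). On the rate of convergence of normal extremes. \emph{J. Appl. Probab.} 16, 433--439.
\bibitem{} Hall, W.J., Wellner, J.A. (1979). The rate of convergence in law of the maximum of an exponential sample. \emph{Statist. Neerlandica} 33, 151--154.
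\bibitem{} Hashorva, E. (2007). On the asymptotic distribution of certain bivariate reinsurance treaties. \emph{Insurance Math. Econom.} 40, 200--208.
\bibitem{} Reiss, R.-D. (1989). \emph{Approximate Distributions of Order Statistics}. Springer.
\bibitem{} Rootz\'en, H. (1984). Attainable rates of convergence of maxima. \emph{Statist. Probab. Lett.} 2, 219--221.
\bibitem{} Rudin, W. (1991). \emph{Functional Analysis}, 2nd ed. McGraw-Hill.
\bibitem{} Th\'epaut, A. (1950). Une nouvelle forme de r\'eassurance: le trait\'e d'exc\'edent du co\^ut moyen relatif (ECOMOR). \emph{Bull. Trim. Inst. Actuaires Fran\c{c}ais} 49.
\end{thebibliography}
\end{document}
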